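# Minimax rates for univariate Gaussian location mixtures estimated from binned datasets

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions le coût du regroupement des données sur une grille déterministe, pour les mélanges gaussiens de variance 1, de moyennes dans $[-M,M]$ et de nombre de composantes quelconque. Le risque minimax de Kullback-Leibler est obtenu à constante près pour la grille $h\mathbb Z$ de pas fixe, et à un facteur $n^{o(1)}$ près pour toute grille. Lorsque les moyennes ne sont pas bornées, nous donnons le seuil d'identifiabilité sur $h\mathbb Z$.

**Mots-clés.** Données regroupées, mélanges gaussiens, risque minimax, choix de grille.

**Abstract.** We determine the cost of binning $n$ observations on a deterministic grid, for mixtures of any number of unit-variance Gaussians with means in $[-M,M]$. On the infinite grid $h\mathbb Z$ with fixed step, the minimax Kullback-Leibler risk is of exact order $(\log n)^{-3/2}\tanh(hM/4)^{4\sqrt{2\log n}/h}$. This is slower than any power of $n$, whereas raw data give $n^{-1+o(1)}$. For an arbitrary grid, an explicit eigenvalue criterion gives the risk up to a factor $n^{o(1)}$, and for symmetric equispaced grids of half-width at least 1 the exponent has a closed form. Binned maximum likelihood attains these rates. For unbounded means, the threshold of identifiability on $h\mathbb Z$ lies at doubly exponential tails of the mixing distribution.

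**Keywords.** Binned data, Gaussian mixtures, minimax risk, grid selection.

## 1 Introduction

A binned dataset records only how many observations fall between consecutive points of a grid. McLachlan & Jones (1988) and Cadez et al. (2002) fitted Gaussian mixtures to such counts when the grid is imposed. Antonazzo, Biernacki & Keribin (2020), hereafter ABK, proposed to bin a huge sample on purpose, in order to save memory. They showed that $R>4K-3$ grid points identify a mixture of $K$ Gaussians, and later treated multivariate diagonal mixtures (Antonazzo et al., 2023).

For a single Gaussian, ABK also give a grid selection criterion, called $VC$. They state that the best symmetric equispaced grid has half-width at most $2\log R$. In the closely related problem of uniform quantization, the optimal half-width is asymptotic to $2\sqrt{\log R}$ (Hui & Neuhoff, 2001). ABK leave estimation and grid selection for mixtures open, and expect a behaviour similar to that of one Gaussian.

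Here we answer both questions for mixtures with common known variance and bounded means, when $K$ is not bounded in advance. This is a natural setting for a sample that is large enough to reveal new components. The behaviour turns out to be very different from that of one Gaussian.

With raw data, the minimax Kullback-Leibler risk in this model is $n^{-1+o(1)}$ (Ghosal & van der Vaart, 2001; Jia, Polyanskiy & Wu, 2023). The closest results we know on recovery from partial information concern moments (Wu & Yang, 2020; Tuan & Hiep, 2026) and noisy windowed samples of entire functions (Batenkov, Demanet & Mhaskar, 2019). We know of no earlier minimax rate for binned data in this model.

A small example shows where the difficulty lies. The law $N(0,3)$ is a mixture of unit-variance Gaussians whose means follow $N(0,2)$. Add $\varepsilon\phi(\mu)\sin(2\pi\mu/h)$ to the cdf of the means, where $\phi$ and $\Phi$ denote the standard Gaussian pdf and cdf. For small $\varepsilon$ this is still a cdf, and the cdf of the mixture becomes
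$$\Phi(x/\sqrt3)+\frac{\varepsilon e^{-\pi^2/h^2}}{2\sqrt\pi}\,e^{-x^2/4}\sin(\pi x/h).$$
The infinite grid $h\mathbb Z$ does not see the change. This is Stieltjes' log-normal counterexample in another form. Bounded means cannot produce such an oscillation exactly, but they can imitate it on the whole range covered by the sample.

We follow the three questions of ABK: (1) identifiability, (2) estimates properties and (3) grid selection. Section 2 treats the grid $h\mathbb Z$ with $h$ fixed. Section 3 treats arbitrary grids, which may depend on $n$. In both, the risk is reduced to a modulus of continuity, as in Donoho & Liu (1991).

## 2 First case: an infinite grid with fixed step

### 2.1 Notations

The raw sample consists of $n$ i.i.d. observations with cdf $F_\nu$ and density
$$f_\nu(x)=\int\phi(x-\mu)\,\nu(d\mu).$$
We fix $M>0$ and denote by $\mathcal P_M$ the set of probability measures on $[-M,M]$.

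A grid $G$ is a non-empty deterministic subset of $\mathbb R$ with finitely many points in each bounded interval. It cuts $\mathbb R$ into bins $I_j$, with probabilities $p_j(\nu)$ and counts $\boldsymbol y=(y_j)$. The minimax risk is
$$\mathcal R_n(G)=\inf_{\hat f}\sup_{\nu\in\mathcal P_M}\mathbb E_\nu\, KL(f_\nu\|\hat f),$$
where $\hat f$ is any density computed from $\boldsymbol y$.

The binned MLE $\hat\nu$ is any maximizer of $\prod_jp_j(\nu)^{y_j}$ over the compact set $\mathcal P_M$. The maximal risk of $f_{\hat\nu}$ is denoted by $\mathcal R^{ML}_n(G)$.

We put $L=\log n$ and always take $n$ large. Positive constants $c,C$ may change from line to line. They depend only on $M$, except in Section 2.2, where they may also depend on the other fixed quantities of the statement.

To two mixing distributions $\nu,\nu'$ we attach the difference $\Delta$ of their cdfs and the functions
$$w(\mu)=e^{-\mu^2/2}\Delta(\mu),\qquad g(z)=\int e^{z\mu}w(\mu)\,d\mu,\qquad D=F_\nu-F_{\nu'}.$$
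The function $g$ is entire. Since $D=\phi*\Delta$, we have
$$D=g\phi. \tag{1}$$
Hence two mixtures have the same binned law exactly when $g$ vanishes on $G$. The next two lemmas hold for every grid.

**Lemma 2.1**

*(a) If $\nu,\nu'\in\mathcal P_M$, then $w$ vanishes outside $[-M,M]$ and has total variation at most $C$. Moreover $|g(z)|\le Ce^{M|z|}$ and*
$$KL(f_\nu\|f_{\nu'})\le C\int(g'(x)-xg(x))^2e^{M|x|}\phi(x)\,dx.$$

*(b) There is $c_0>0$ such that every continuous real $w$, vanishing outside $[-M,M]$ and of total variation at most $c_0$, arises from a pair in $\mathcal P_M$ with $f_\nu,f_{\nu'}\ge\phi/2$.*

*(c) If the laws of $\boldsymbol y$ under $\nu,\nu'\in\mathcal P_M$ are at total variation distance at most $1/2$, then every estimate has risk at least $\frac18\sup|D|^2$ at $\nu$ or at $\nu'$.*

*Proof.* (a) The function $\Delta$ vanishes outside $[-M,M]$ and has variation at most 2. For the last claim, bound $KL$ by the $\chi^2$ divergence and use $f_{\nu'}\ge ce^{-M|x|}\phi$.

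(b) For small $c_0$, the function $\Delta=e^{\mu^2/2}w$ has variation at most 1. The positive and negative parts of $d\Delta$ then have equal masses, at most $1/2$. Complete each to a probability by an atom at 0.

(c) We have $\|f_\nu-f_{\nu'}\|_1\ge2\sup|D|$. So under one of the two laws, the $L^1$ error is at least $\sup|D|$ with probability at least $1/4$. Apply Pinsker's inequality. ∎

Let $H_G^2(\nu,\nu')=\sum_j\big(\sqrt{p_j(\nu)}-\sqrt{p_j(\nu')}\big)^2$. The next proof is the usual bracketing argument (Wong & Shen, 1995).

**Lemma 2.2** *For $\delta_n=CL/\sqrt n$ with a suitable $C$, we have $\mathbb P_\nu(H_G(\nu,\hat\nu)>\delta_n)\le1/n$ for all $G$ and all $\nu\in\mathcal P_M$.*

*Proof.* Write $f_\nu(x)=\phi(x)\sum_kb_k(Mx)^k/k!$, where $b_k=\int(\mu/M)^ke^{-\mu^2/2}d\nu\in[-1,1]$. Split $\mathcal P_M$ into at most $e^{CL^2}$ classes, on each of which every $b_k$ with $k\le L$ varies by at most $1/n$. Two densities of one class differ by at most $E(x)=3n^{-1}e^{eM|x|}\phi(x)$, and $\int E\le C/n$.

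Suppose that a class contains some $\nu'$ with $H_G(\nu,\nu')>\delta_n$, and put $u_j=p_j(\nu')+\int_{I_j}E$. If $\hat\nu$ lies in this class, then $\prod_j(u_j/p_j(\nu))^{y_j}\ge1$. By Markov's inequality, this has probability at most
$$\Big(\sum_j\sqrt{u_jp_j(\nu)}\Big)^n\le\Big(1+\frac Cn-\frac12\big(\delta_n-\sqrt{C/n}\big)^2\Big)^n.$$
A union bound over the classes concludes. ∎

By convexity, $KL(f_\nu\|f_{\nu'})\le2M^2$ on $\mathcal P_M$. Therefore
$$\mathcal R_n^{ML}(G)\le\frac{2M^2}n+\sup\{KL(f_\nu\|f_{\nu'}):\nu,\nu'\in\mathcal P_M,\ H_G(\nu,\nu')\le\delta_n\}. \tag{2}$$

### 2.2 Theoretical results

#### 2.2.1 Identifiability

On $h\mathbb Z$, identity (1) turns identifiability into a moment problem in the variable $e^{h\mu}$. The classical arguments of Carleman and Krein (see Akhiezer, 1965) then locate the threshold.

**Proposition 2.1** *Let $\Psi\ge0$ be convex and non-decreasing on $[0,\infty)$. The family of all $\nu$ with $\nu(|\mu|>t)=O(e^{-\Psi(t)})$ is identifiable from data binned on $h\mathbb Z$ if and only if*
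$$\int_0^\infty\Psi(t)e^{-ht/2}dt=\infty.$$

For instance, tails $\exp(-e^{bt})$ give identifiability exactly when $h\le2b$. In particular, $\mathcal P_M$ is identifiable for every $h$.

*Proof.* Suppose that the integral diverges and that $g$ vanishes on $h\mathbb Z$. The images of $w^+d\mu$ and $w^-d\mu$ under $\mu\mapsto e^{h\mu}$ have the same moments $s_k$.

The right derivative $\Psi'$ is unbounded, so $t_k=\inf\{t\ge0:\Psi'(t)\ge kh\}$ is finite. It maximizes $kht-\Psi(t)$, which gives $s_k\le Ce^{kht_k}$. Hence
$$\sum_{k\ge1}s_k^{-1/(2k)}\ge c\sum_{k\ge1}e^{-ht_k/2}\ge\frac{ch}2\int_0^\infty\Big(\frac{\Psi'(t)}h-1\Big)e^{-ht/2}dt=\infty.$$
Carleman's theorem says that a measure on $[0,\infty)$ is determined by its moments when the series on the left diverges. Thus $w^+=w^-$ almost everywhere, and $\nu=\nu'$.

Suppose now that the integral converges. The harmonic measure of the strip $|\mathrm{Im}\,\zeta|<\pi/h$, seen from 0, has density proportional to $1/\cosh(h\xi/2)$ on each boundary line. So there is an outer function $U$ on the strip, with $|U|\le1$ and boundary modulus
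$$|U(\xi\pm i\pi/h)|=e^{-\Psi(|\xi|+1)}\quad\text{a.e.}$$
By symmetry it can be taken positive on $\mathbb R$.

Put $V(\zeta)=e^{-\zeta^2}U(\zeta)$. Shifting the line of integration to the boundary, by dominated convergence, gives for real $x$
$$\int e^{x\xi}\,\mathrm{Im}\,V(\xi+i\pi/h)\,d\xi=-\sin(\pi x/h)\int e^{x\xi}V(\xi)\,d\xi.$$
Let $w$ be the convolution of $\mathrm{Im}\,V(\cdot+i\pi/h)$ with a smooth density supported in $[-1,1]$. Its transform $g$ vanishes on $h\mathbb Z$ and is not identically zero.

The function $\Delta=e^{\mu^2/2}w$ tends to 0 at $\pm\infty$, and $|\Delta'(\mu)|\le Ce^{-\Psi(|\mu|)-\mu^2/8}$. The normalized positive and negative parts of $\Delta'$ are therefore two distinct members of the family with the same binned law. ∎

#### 2.2.2 Estimates properties

For a single Gaussian, a fixed step costs only a constant factor in asymptotic variance. For mixtures, it rules out every polynomial rate.

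**Proposition 2.2** *Fix $h,M>0$ and put $\rho=\tanh(hM/4)$. There are $c,C>0$ such that, for all large $n$,*
$$c\,\frac{\rho^{4\sqrt{2\log n}/h}}{(\log n)^{3/2}}\le\mathcal R_n(h\mathbb Z)\le\mathcal R_n^{ML}(h\mathbb Z)\le C\,\frac{\rho^{4\sqrt{2\log n}/h}}{(\log n)^{3/2}}.$$
*The lower bound already holds over mixtures with at most $C\sqrt{\log n}$ components.*

In minimax terms, the whole binned dataset is thus worth less than a raw subsample of size $\exp(C\sqrt{\log n})$.

*Proof.* Put $s=\sinh(hM/2)$ and
$$t(\mu)=\sinh(h\mu/2)/s.$$
This maps $[-M,M]$ onto $[-1,1]$. Note that $\operatorname{arsinh}(1/s)=\log(1/\rho)$. We denote by $T_q$ and $U_q$ the Chebyshev polynomials of the first and second kinds.

In both halves of the proof, $q=2m+1$ for an integer $m=\sqrt{2L}/h+O(1)$. The announced rate is then of order $e_q^2$, where
$$e_q=q^{-3/2}\rho^q.$$

*Lower bound.* Take $m=\lceil(M+\sqrt{2\log 2n})/h\rceil$. On $[-M,M]$ put
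$$w(\mu)=\frac{c_0}{4q}\sin\big((q+1)\arccos t\big)=\frac{c_0}{4q}\,U_q(t)\sqrt{1-t^2},\qquad t=t(\mu),$$
and put $w=0$ elsewhere. This function is odd and satisfies the hypotheses of Lemma 2.1(b). Let $\nu,\nu'$ be the resulting pair.

For $1\le k\le m$, the ratio $\sinh(kh\mu)/\cosh(h\mu/2)$ is a polynomial in $t$ of degree $2k-1<q$. Also $dt$ is proportional to $\cosh(h\mu/2)d\mu$. Orthogonality of $U_q$ and oddness of $g$ therefore give $g(kh)=0$ for $|k|\le m$.

So the two mixtures give equal probabilities to each bin inside $[-mh,mh]$. Each gives mass at most $2\Phi(M-mh)\le1/(2n)$ to the complement. Hence Lemma 2.1(c) applies, and it remains to prove $|g(h/2)|\ge ce_q$.

We have
$$g(h/2)=\frac{sc_0}{2hq}\int_{-1}^1\frac{t}{\sqrt{t^2+s^{-2}}}\,U_q(t)\sqrt{1-t^2}\,dt.$$
We use the two identities
$$\frac1{\sqrt{t^2+s^{-2}}}=\frac2\pi\int_0^\infty\frac{dv}{t^2+s^{-2}+v^2},$$
$$\int_{-1}^1\frac{t\,U_q(t)\sqrt{1-t^2}}{t^2+y^2}\,dt=(-1)^m\pi e^{-(q+1)\operatorname{arsinh}y}\qquad(y>0).$$
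The second is the classical formula $\int_{-1}^1U_q(t)\sqrt{1-t^2}\,(z-t)^{-1}dt=\pi(z-\sqrt{z^2-1})^{q+1}$ at $z=iy$. Together they give
$$|g(h/2)|=\frac{sc_0}{hq}\int_0^\infty\exp\Big(-(q+1)\operatorname{arsinh}\sqrt{s^{-2}+v^2}\Big)dv.$$
The integrand is at least $c\rho^q$ for $v\le q^{-1/2}$, which proves the bound.

This argument uses only the $2m+2$ values of each mixture cdf at $h/2$ and at $kh$, $|k|\le m$. By Carathéodory's theorem, a mixing distribution in $\mathcal P_M$ with at most $2m+3$ atoms reproduces them.

*Upper bound, step 1: interpolation.* We claim that for every pair in $\mathcal P_M$, every $m\ge1$ and every $z\in\mathbb C$,
$$|g(z)|\le Ce^{C|z|}\Big(e_q+C^m\max_{|k|\le m}|g(kh)|\Big). \tag{3}$$
We use Hermite's contour formula for interpolation, in periodic form.

Let $W(\zeta)=T_q(t(\zeta))$, so that $W(\zeta+2\pi i/h)=-W(\zeta)$. In the strip $|\mathrm{Im}\,\zeta|\le\pi/h$, its zeros are $q$ simple zeros $\mu_j\in(-M,M)$, with $|W'(\mu_j)|\ge qh/(2s)$. On the boundary $\partial$ of the strip,
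$$|W(\xi\pm i\pi/h)|=\sinh(qA(\xi)),\qquad A(\xi)=\operatorname{arsinh}\frac{\cosh(h\xi/2)}s.$$
The function $A$ is even and increasing on $[0,\infty)$, with $A''(0)>0$ and $A(\xi)\sim h|\xi|/2$ at infinity. So for some $c_1\in(0,h/2]$,
$$A(\xi)\ge\log(1/\rho)+c_1\min(\xi^2,|\xi|).$$

If $|z|>c_1q/2$, then (3) follows from $|g(z)|\le Ce^{M|z|}$, because $1/e_q\le Ce^{C|z|}$. Let $|z|\le c_1q/2$. The residue theorem gives, for real $\mu$,
$$e^{z\mu}=\sum_{j=1}^qe^{z\mu_j}\ell_j(\mu)+\frac{h}{4\pi i}\int_\partial\frac{e^{z\zeta}}{W(\zeta)}\,\frac{W(\mu)}{\sinh(h(\zeta-\mu)/2)}\,d\zeta, \tag{4}$$
where
$$\ell_j(\mu)=\frac{h\,W(\mu)}{2W'(\mu_j)\sinh(h(\mu-\mu_j)/2)}.$$
The ends of the strip contribute nothing, since $|W(\zeta)|$ grows like $e^{qh|\mathrm{Re}\,\zeta|/2}$.

Each $\ell_j$ is entire, has period $2\pi i/h$ and grows like $e^{mh|\mathrm{Re}\,\mu|}$. It is therefore a linear combination of the $e^{kh\mu}$ with $|k|\le m$. Fourier inversion on the line $\mathrm{Re}\,\mu=M+1$ bounds its coefficients by $C^m$. When (4) is integrated against $w$, the sum thus yields the second term of (3).

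For the remainder, note that $T_q$ has the primitive
$$\frac{T_{q+1}}{2(q+1)}-\frac{T_{q-1}}{2(q-1)},$$
which is $O(1/q)$ on $[-1,1]$. For $\zeta=\xi\pm i\pi/h$ we have $\sinh(h(\zeta-\mu)/2)=\pm i\cosh(h(\xi-\mu)/2)$. Change variable to $t$ and integrate by parts, using that $w$ has variation at most $C$. This gives, uniformly in $\xi$,
$$\Big|\int\frac{W(\mu)w(\mu)}{\cosh(h(\xi-\mu)/2)}\,d\mu\Big|\le\frac Cq.$$
The remainder therefore contributes at most
$$\frac{C\rho^q}q\int e^{|z||\xi|-c_1q\min(\xi^2,|\xi|)}d\xi\le Ce_q\,e^{|z|}.$$
This proves (3).

*Upper bound, step 2: conclusion.* Let $H_G(\nu,\nu')\le\delta_n$ and $a\in G=h\mathbb Z$. Merging the bins on each side of $a$ does not increase the Hellinger distance, so $|D(a)|\le2\delta_n\Phi(M-|a|)^{1/2}$. By (1),
$$|g(a)|\le C\delta_ne^{a^2/4+M|a|/2}.$$
Take $m=\lfloor(\sqrt{2L}-A_0)/h\rfloor$ with a constant $A_0>M$. Then
$$\max_{|k|\le m}|g(kh)|\le Ce^{A_0^2/4}L\,e^{-(A_0-M)hm/2}.$$
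For $A_0$ large enough, (3) gives $|g(z)|\le Ce_qe^{C|z|}$. Cauchy's estimate gives the same bound for $g'$. Lemma 2.1(a) yields $KL(f_\nu\|f_{\nu'})\le Ce_q^2$, and (2) concludes. ∎

## 3 General case: arbitrary grids

### 3.1 Notations

For a real or complex absolutely continuous function $D$ vanishing at $\pm\infty$, put
$$\|D\|^2=\int\frac{|D'|^2}{\phi},\qquad\|D\|_G^2=\sum_j\frac1{\gamma_j}\Big|\int_{I_j}D'\Big|^2,\qquad\gamma_j=\int_{I_j}\phi.$$
The quantity $\|D\|_G$ depends only on the values of $D$ on $G$, and $\|D\|_G\le\|D\|$.

Let $\tilde D$ agree with $D$ on $G$ and at $\pm\infty$, with derivative proportional to $\phi$ in each bin. Then $\|\tilde D\|=\|D\|_G$, and the Cauchy-Schwarz inequality gives
$$|\tilde D(x)|^2\le\|D\|_G^2\,\Phi(-|x|)\le2\|D\|_G^2\,\phi(x). \tag{5}$$

For $N\ge1$ we define the criterion of order $N$ as a minimum over non-zero polynomials:
$$VC_N(G)=\min_{\deg P<N}\frac{\|P\phi\|_G^2}{\|P\phi\|^2}\in[0,1].$$
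Let $He_k$ be the monic Hermite polynomials. The functions $He_{k-1}\phi/\sqrt{k!}$ are orthonormal for $\|\cdot\|$. So $VC_N$ is the smallest eigenvalue of an explicit real symmetric $N\times N$ matrix, and real and complex $P$ give the same minimum. It is non-increasing in $N$.

If the bins are $[a_j,a_{j+1})$, then
$$VC_1(G)=\sum_j\frac{(\phi(a_{j+1})-\phi(a_j))^2}{\Phi(a_{j+1})-\Phi(a_j)},$$
which is the criterion of ABK evaluated at mean 0. Finally we set, with $1/0=\infty$,
$$\Gamma_n(G)=\max_{N\ge1}\ \min\Big\{\frac1{N!},\ \frac1{n\,VC_N(G)}\Big\}\in[1/n,1].$$

In the proofs we use
$$S=5\sqrt L,\qquad N_0=3L/\log L,\qquad\Omega=\{z\in\mathbb C:|z|\le S+1\}.$$
We write $u\preceq v$ when $u\le n^{\epsilon_n}v$ for a sequence $\epsilon_n\to0$. In Section 3.2.1 this sequence depends only on $M$.

### 3.2 Theoretical results

#### 3.2.1 Estimates properties

The sequence $(VC_N)$ governs the risk on every grid.

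**Proposition 3.1** *For each $M>0$ there is a sequence $\epsilon_n\to0$ such that, for all large $n$ and every grid $G$,*
$$n^{-\epsilon_n}\Gamma_n(G)\le\mathcal R_n(G)\le\mathcal R^{ML}_n(G)\le n^{\epsilon_n}\Gamma_n(G).$$

Approximating $g$ by a polynomial is not enough here, because a small $VC_N$ would amplify the approximation error. In both directions we instead write $g$ exactly as a polynomial times a slowly varying factor. Two lemmas prepare this.

**Lemma 3.1** *If $\deg P\le N_0$, then*
$$\|P\phi\|\preceq\max_{[-S,S]}|P|\phi\le\max_\Omega|P|\preceq\|P\phi\|,$$
*and for $0\le b\le S$,*
$$\int_{|x|>b}(1+x^2)(|P|^2+|P'|^2)e^{2M|x|}\phi\,dx\preceq e^{-b^2/2}\|P\phi\|^2. \tag{6}$$

*Proof.* Write $P=\sum c_kHe_k/\sqrt{k!}$. Then $\int|P|^2\phi=\sum|c_k|^2$ and $\|P\phi\|^2=\sum(k+1)|c_k|^2$.

Cauchy's estimate for the generating function $e^{zu-u^2/2}$ on $|u|=\sqrt k$ gives $|He_k(z)|\le\sqrt{k!}\,e^{\sqrt k|z|+k/2}$. Hence
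$$|P(z)|+|P'(z)|\preceq e^{\sqrt{N_0}|z|}\|P\phi\|.$$
Since $\sqrt{N_0}\,S=o(L)$, the bound on $\Omega$ follows. So does (6), from
$$\int_b^\infty e^{\omega x}\phi(x)dx\le e^{\omega b+\omega^2/2-b^2/2},\qquad\omega=2\sqrt{N_0}+2M+2.$$
Finally, splitting the integral at $\pm S$,
$$\|P\phi\|^2\preceq\int|P|^2\phi\preceq\|P\phi\|\max_{[-S,S]}|P|\phi+n^{-12}\|P\phi\|^2,$$
which gives the first inequality. ∎

**Lemma 3.2** *Put $\tau(D)^2=\int_{|x|>S}|D'|^2/\phi$. Suppose that $D_2=BD_1$ on $[-S,S]$, where $|B|+|B'|\le\Lambda$ on that interval. Then*
$$\|D_2\|_G\le\Lambda(1+2\sqrt S)\|D_1\|_G+\Lambda\tau(D_1)+\tau(D_2).$$

*Proof.* Extend $B$ continuously by constants outside $[-S,S]$. Then $\|D_2-BD_1\|\le\Lambda\tau(D_1)+\tau(D_2)$. By the product rule and (5),
$$\|BD_1\|_G=\|B\tilde D_1\|_G\le\|B\tilde D_1\|\le\Lambda(1+2\sqrt S)\|D_1\|_G.\qquad∎$$

*Proof of Proposition 3.1. Lower bound.* If $N>N_0$ then $N!>n$, so the maximum defining $\Gamma_n$ is attained at some $N\le N_0$. Take a real $P=\sum_{k<N}d_kx^k$ with $\|P\phi\|=1$ and $\|P\phi\|_G^2=VC_N$.

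Let $\psi$ be the density of a sum of $N+1$ independent uniform variables on $[-\frac M{N+1},\frac M{N+1}]$. It is supported in $[-M,M]$, its derivative $\psi^{(N-1)}$ is Lipschitz, and
$$\|\psi^{(k)}\|_1\le\Big(\frac{N+1}M\Big)^k\qquad(k\le N).$$
Its transform $B(x)=\int e^{x\mu}\psi(\mu)d\mu$ satisfies $1\le B\le e^{M|x|}$ and $|B'|\le Me^{M|x|}$ on $\mathbb R$.

The function $w_0=P(-d/d\mu)\psi$ is continuous and has transform $PB$. By Lemma 3.1 and Cauchy's estimate, $|d_k|\preceq S^{-k}\le(N+1)^{-k/2}$. So the total variation of $w_0$ is at most
$$\sum_{k<N}|d_k|\Big(\frac{N+1}M\Big)^{k+1}\preceq(N+1)^{N/2}\preceq\sqrt{N!}.$$
Lemma 3.2 and (6) also give $\|BP\phi\|_G^2\preceq VC_N+n^{-12}$.

We can therefore choose $\eta>0$ with $\Gamma_n\preceq\eta^2$ such that $\eta w_0$ satisfies the hypotheses of Lemma 2.1(b), and such that $D=\eta BP\phi$ satisfies $n\|D\|_G^2\le1/9$.

For the resulting pair, $p_j(\nu')\ge\gamma_j/2$. The divergence between the two laws of $\boldsymbol y$ is thus at most $2n\|D\|_G^2$, and their total variation distance is at most $1/3$. Since $B\ge1$, Lemma 3.1 gives $\eta\preceq\sup|D|$. Lemma 2.1(c) concludes.

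*Upper bound, step 1: the binned norm.* By (2), it suffices to consider a pair with $H_G\le\delta_n$. Write $p_j,p_j'$ for its bin probabilities. We first show that
$$\|D\|_G^2\preceq1/n. \tag{7}$$
The bins with $p_j+p_j'\le4e^{MS}\gamma_j$ contribute at most $8e^{MS}\delta_n^2$ to $\|D\|_G^2$.

For any other bin, the bound $f_\nu+f_{\nu'}\le2e^{M|x|}\phi$ shows that less than half of $p_j+p_j'$ comes from $[-S,S]$. By the Cauchy-Schwarz inequality,
$$\frac{(p_j+p_j')^2}{\gamma_j}\le16\int_{I_j\setminus[-S,S]}e^{2M|x|}\phi.$$
These terms sum to $O(n^{-12})$, which proves (7).

*Step 2: counting zeros.* Let $\eta=\max_\Omega|g|=|g(z_0)|$ with $z_0\in\Omega$. Lemma 2.1(a) and Cauchy's estimate give
$$\eta\preceq1,\qquad\tau(D)\preceq n^{-6},\qquad KL(f_\nu\|f_{\nu'})\preceq\eta^2+n^{-12}.$$
It remains to prove $\eta^2\preceq\Gamma_n$, and we may assume $\eta^2\ge1/n$.

Put $r_1=\sqrt L\log L$ and $r_2=L/\log L$. Let $z_1,\dots,z_N$, with $N\ge0$, be the zeros of $g$ in the disc $|z-z_0|\le r_1$, counted with multiplicity. Jensen's formula on the disc of radius $r_2$ gives
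$$N\log(r_2/r_1)\le\log(1/\eta)+O(r_2).$$
Since $\log(r_2/r_1)\sim\frac12\log L$, we obtain $N\log L\le2\log(1/\eta)+o(L)$. Hence $N\le N_0$ and
$$(N+1)!\le L^{N+1}\preceq\eta^{-2}. \tag{8}$$

*Step 3: factorization.* Write $g=PB$ with
$$P(z)=\prod_{i=1}^N\frac{z-z_i}{z_0-z_i}.$$
On the circle $|z-z_0|=2r_1$ we have $|P|\ge1$. By the maximum principle, $|B|\le B_*:=Ce^{3Mr_1}$ inside this circle.

The function $\log(B_*/|B|)$ is thus non-negative and harmonic on $|z-z_0|<r_1$. Its value at $z_0$ is $\log(B_*/\eta)=O(L)$. All points of $\Omega$ are within $O(r_1/\log L)$ of $z_0$, so by Harnack's inequality it varies by $O(L/\log L)$ on $\Omega$. In other words,
$$\eta\preceq|B|\preceq\eta\quad\text{on }\Omega.$$

It follows that $1\le\max_\Omega|P|\preceq1$, so $1\preceq\|P\phi\|\preceq1$ by Lemma 3.1. By Cauchy's estimate, $|1/B|+|(1/B)'|\preceq1/\eta$ on $[-S,S]$.

Apply Lemma 3.2 to $P\phi=(1/B)D$. With (6) and (7), it gives
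$$VC_{N+1}\preceq\|P\phi\|_G^2\preceq\frac1{n\eta^2}.$$
Together with (8), this shows that $\eta^2\preceq\min\{1/(N+1)!,\,1/(nVC_{N+1})\}\le\Gamma_n$. ∎

The two densities used in the lower bound can be approximated in $L^1$ by finite mixtures. That bound therefore also holds over finite mixtures with unrestricted $K$.

#### 3.2.2 Grid selection

Proposition 3.1 gives a selection rule that needs no data. In any finite family of candidate grids, a minimizer of $\Gamma_n$ has the best minimax risk up to a factor $n^{o(1)}$.

We now evaluate $\Gamma_n$ on the grids of ABK. Let $G(-a,R)$ consist of $R\ge2$ equispaced points from $-a$ to $a$, with step $h=2a/(R-1)$.

**Proposition 3.2** *Let $a\ge1$ and $R\ge2$ depend on $n$, and assume that the following limits exist in $[0,\infty]$:*
$$r=\lim\frac{R\log\log n}{\log n},\qquad\alpha=\lim\frac{\log a}{\log\log n},\qquad\lambda=\lim\frac{h\sqrt{\log n}}{\log\log n}.$$
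*Then for each $M>0$, both $\mathcal R_n$ and $\mathcal R_n^{ML}$ on $G(-a,R)$ equal $n^{-\beta+o(1)}$, where*
$$\beta=\min\Big\{1,\ \ r,\ \ \frac1{2(1-\alpha)_+},\ \ \frac2{1+\sqrt{1+\lambda^2/2}}\Big\}.$$

The last three terms are the respective costs of too few points, too narrow a range and too large a step.

*Proof.* Fix $\kappa\in(0,1)$ and put $N=\lfloor\kappa L/\log L\rfloor$, so that $N!=n^{\kappa+o(1)}$. The sequence $VC_N$ is non-increasing in $N$, and $1/n\le\Gamma_n\le1$. By Proposition 3.1, it is therefore enough to prove
$$VC_N\preceq n^{\kappa-1}\ \text{ if }\kappa>\beta,\qquad n^{\kappa-1}\preceq VC_N\ \text{ if }\kappa<\beta.$$

*Case $\kappa>\beta$.* One of the following three conditions holds.

(i) $\kappa>r$. Then $N>R$ eventually. A polynomial of degree $R$ vanishes on the grid, so $VC_N=0$.

(ii) $\kappa(1-2\alpha)>1-\kappa$. Take $P=x^{N-1}$. Its Hermite expansion gives $\|P\phi\|^2\ge N!$, while
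$$\|P\phi\|_G^2\le\int_{-a}^a(P'-xP)^2\phi+\frac{2a^{2N-2}\phi(a)^2}{\Phi(-a)}\le CN^2a^{2N}.$$
Hence $VC_N\preceq n^{-\kappa(1-2\alpha)}\le n^{\kappa-1}$.

(iii) $\kappa^2\lambda^2/8>1-\kappa$. As in (i), we may assume $N\le R$. Let $P$ have as its zeros $N-1$ consecutive grid points closest to 0. They span an interval containing $[-b,b]$, where $b=\min\{(N-3)h/2,\,S\}$.

Replacing $P\phi$ by 0 between its extreme zeros does not change its values on the grid. So (6) gives $VC_N\preceq e^{-b^2/2}$. This suffices, because $b^2/(2L)\to\min\{\kappa^2\lambda^2/8,\,25/2\}$.

*Case $\kappa<\beta$.* Now $N\le R$ eventually, and
$$\max\{\kappa^2\lambda^2/8,\ \kappa(1-2\alpha)_+\}<1-\kappa. \tag{9}$$
Put
$$k=\max\Big\{1,\Big\lfloor\frac{\min(a,\sqrt N)}{Nh}\Big\rfloor\Big\},\qquad b=\frac{Nkh}2.$$
Then $(N-1)k\le R-1$, so the grid contains $N$ points of $[-b,b]$ in arithmetic progression with step $kh$. Also
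$$\tfrac14\min(a,\sqrt N)\le b\le\tfrac12\max(Nh,\sqrt N).$$

Let $\deg P<N$. By (5), $|P|\le Ce^{b^2/4}\|P\phi\|_G$ at these $N$ points. On $[-S,S]$, the moduli of the associated Lagrange polynomials have sum at most
$$\frac{(2(S+b))^{N-1}}{(N-1)!\,(kh)^{N-1}}\le e^N(1+S/b)^N.$$
Lemma 3.1 then yields
$$1/VC_N\preceq e^{b^2/2}\,(1+S/b)^{2N}.$$
If $\lambda>0$, then $b\sim\kappa\lambda\sqrt L/2$ and the right side is $n^{\kappa^2\lambda^2/8+o(1)}$. If $\lambda=0$, then $b^2=o(L)$ and the right side is at most $n^{\kappa(1-2\alpha)_++o(1)}$. In both cases (9) concludes. ∎

Within this family, the raw-data exponent $\beta=1$ is kept exactly when $r\ge1$, $\alpha\ge1/2$ and $\lambda=0$. These conditions are met by
$$R\sim\frac{\log n}{\log\log n},\qquad a=\sqrt R.$$
No grid, equispaced or not, keeps this exponent with a smaller leading constant in $R$. Indeed $VC_{R+1}=0$ forces $\Gamma_n\ge1/(R+1)!$.

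The rule that suits one Gaussian is far from this optimum. Consider grids with $1\le a\le2\log R$, as suggested by Proposition 2.3 of ABK. If $R$ is at most a power of $\log n$, then $\alpha=0$ and $\beta\le1/2$. The exponent is then no better than that of a raw subsample of size $\sqrt n$. To reach $\beta=1$, such grids need
$$R\ge\exp\big((\log n)^{1/2-o(1)}\big)$$
points, instead of $\log n/\log\log n$.

#### 3.2.3 Other properties as future work

Our lower bounds apply to any larger model, in particular to mixtures with free variances and unrestricted $K$. The upper bounds need a common known variance and bounded means. We have not treated grids that depend on the data. We have also not determined the factor $n^{o(1)}$ of Section 3, which may matter at realistic sample sizes. Removing it for general grids, as Proposition 2.2 does for $h\mathbb Z$, and extending $\Gamma_n$ to several dimensions remain open.
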